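\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\dup}{\mathsf{dup}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\up}[1]{\langle #1\rangle}

\title{Learning Partitions by Spotting Duplicates:\\ A Fibonacci Tradeoff between Queries and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a hidden partition of $n$ elements in $r$ rounds from an oracle that counts the duplicates in a queried set, but stops counting at $t$. For $t=n$ this is the rank oracle of the partition, for which one round of $\Ot(n)$ queries is known to suffice. For $t=1$ it is the independence oracle, which says only whether some two elements of the set share a class. We determine the randomized query complexity for all $t$ and $r$, up to logarithmic factors. It is
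\[
\Tt\Big(n+(n/t)^{1+\frac{1}{F_{r+2}-1}}\Big),
\]
where $F_i$ is the $i$-th Fibonacci number. The second term is a lower bound even if the oracle reports the whole partition of the elements it read before stopping, and even if the learner needs only the number of classes.

For independence queries, $O(\log\log n)$ rounds suffice to reach the optimal $O(n\log n)$ queries, and this many rounds are necessary even with randomization. This contrasts with pair queries, where randomization brings the round complexity down to a constant. Deterministic algorithms are exponentially less parallel: their $r$-round query complexity is $\Tt(n^{1+1/r})$. For partitions with at most $k$ classes we determine the randomized round complexity up to an additive constant.
\end{abstract}

\section{Introduction}

In the partition learning problem, a universe $U$ of $n$ elements is split into at most $k$ hidden classes, and we must recover them by asking an oracle about subsets of $U$. The problem models clustering and the removal of duplicate records by crowd workers. There the number of queries measures cost, and the number of \emph{rounds}, or batches of simultaneous queries, measures time.

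Black, Mazumdar and Saha \cite{BMS25} determined the tradeoff between the two for deterministic algorithms with pairwise same-class queries. They also studied subset queries that return the number of classes meeting a set $S$. These are far more powerful. One round of $\Ot(n)$ of them learns any partition \cite{BLMS24}, even when $|S|\le\sqrt n$ \cite{BMS25}. Such a query is equivalent to asking for the number of \emph{duplicates},
\[
\dup(S):=|S|-(\text{number of classes meeting }S).
\]

\paragraph{How far must the oracle count?} The one-round algorithms need exact answers on sets with many duplicates. They decode the large classes first and subtract them from each answer to uncover the small ones. A comment in the $\mathsf{LearnSparse}$ routine of \cite{BMS25} suggests that this use of the full count, as opposed to a test for the presence of a duplicate, is essential for non-adaptivity.

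That test is the \emph{independence query} of the matroid defined by the partition, and it is the most direct extension of a pair query to larger sets. With unlimited adaptivity it loses little: $\Theta(n\log k)$ independence queries are needed, against $\Theta(n)$ exact counts \cite{CL24}. So the value of counting must lie in parallelism. We ask \emph{how many rounds it takes to make up for an oracle that counts only up to $t$.}

We answer this for every $t$. Near-linear query complexity is attainable in $r$ rounds exactly when $t\ge n^{1/F_{r+2}}$, up to logarithmic factors. The threshold $\sqrt n$ of \cite{BMS25} is thus the first term of the sequence $n^{1/2},n^{1/3},n^{1/5},n^{1/8},\ldots$

\paragraph{Round lower bounds against randomization.} The deterministic pair query algorithm of \cite{BMS25} reaches $O(nk)$ queries in $O(\log\log n)$ rounds, and that paper asked whether its lower bound extends to randomized algorithms. Chakrabarty, Dudeja and Saulpic \cite{CDS26} showed that it does not: three randomized rounds are nearly optimal, both for pair queries and for counting queries of bounded size. We show that independence queries behave differently. Every additional round lowers the randomized exponent, and $\Theta(\log\log n)$ rounds are required.

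\paragraph{Organization.} Section~\ref{sec:results} states the results. Section~\ref{sec:LB} proves the lower bounds and Section~\ref{sec:UB} gives the main algorithm, with overviews in Sections~\ref{sec:LBo} and~\ref{sec:UBo}. Section~\ref{sec:k} treats a bounded number of classes.

\subsection{Results}\label{sec:results}

For an integer $1\le t\le n$ we consider two oracles. Neither restricts the size of a query.
\begin{itemize}
\item A \emph{weak $t$-query} on a set $S$ returns $\min(\dup(S),t)$. A weak $1$-query is an \emph{independence query}.
\item A \emph{strong $t$-query} on a list of distinct elements returns the partition of the shortest prefix with $t$ duplicates, or of the whole list if there is no such prefix.
\end{itemize}
A strong $t$-query simulates a weak one, and it reveals the partition of any set of at most $t+1$ elements. Randomized algorithms must succeed with probability $2/3$ on every input. The number of classes is unrestricted unless $k$ is mentioned, and a tilde hides powers of $\log n$. Let $F_1=F_2=1$ and $F_{i+1}=F_i+F_{i-1}$, let $\varphi=(1+\sqrt5)/2$, and put
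\[
\eps(r):=\frac{1}{F_{r+2}-1}.
\]

\subsubsection{The Randomized Tradeoff}

\begin{theorem}[Upper bound]\label{thm:UB}
For all $r$ and $t$, a randomized $r$-round algorithm learns any partition with probability $1-1/\mathrm{poly}(n)$ using $O\big(r\,(n+(n/t)^{1+\eps(r)})\log^4 n\big)$ weak $t$-queries.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:LB}
For all $r$ and $t$, every randomized $r$-round algorithm that computes the number of classes makes $\Omega\big((n/t)^{1+\eps(r)}/(r^5\log^2n)\big)$ strong $t$-queries.
\end{theorem}

There are $2^{\Theta(n\log n)}$ partitions and a weak answer has $O(\log n)$ bits, so learning takes $\Omega(n)$ weak queries. Also $n^{\eps(r)}=O(1)$ for some $r=O(\log\log n)$, so larger $r$ need not be considered. We obtain the following.

\begin{corollary}
For all $r$ and $t$, the randomized $r$-round complexity of learning a partition with weak $t$-queries is $\Tt\big(n+(n/t)^{1+\eps(r)}\big)$. For $t\le n^{1/F_{r+2}}$, strong $t$-queries have the same complexity up to logarithmic factors.
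\end{corollary}

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Rounds & 1&2&3&4&5&6\\
\midrule
Independence queries, randomized & $n^2$&$n^{3/2}$&$n^{5/4}$&$n^{8/7}$&$n^{13/12}$&$n^{21/20}$\\
Independence queries, deterministic & $n^2$&$n^{3/2}$&$n^{4/3}$&$n^{5/4}$&$n^{6/5}$&$n^{7/6}$\\
Least $t$ allowing $\Ot(n)$ queries, randomized & $n^{1/2}$&$n^{1/3}$&$n^{1/5}$&$n^{1/8}$&$n^{1/13}$&$n^{1/21}$\\
\bottomrule
\end{tabular}
\end{center}

For $r=1$, the upper bound follows, up to logarithmic factors, from the algorithm of \cite{BMS25} for queries of size at most $t$.

\subsubsection{Deterministic Algorithms}

\begin{theorem}[Deterministic tradeoff]\label{thm:det}
For all $r$, the deterministic $r$-round complexity of learning a partition with independence queries is $\Tt(n^{1+1/r})$.
\end{theorem}

So a deterministic algorithm with $\Ot(n)$ independence queries needs $\Omega(\log n/\log\log n)$ rounds.

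\subsubsection{A Bounded Number of Classes}

\begin{theorem}[Round complexity]\label{thm:k}
Let $2\le k\le n$ and $n\log^{10}n\le q\le n^2$. The least number of rounds in which a randomized algorithm can learn a partition with at most $k$ classes from $q$ weak $t$-queries is
\[
\log_\varphi\Big(\frac{\log q}{\log(qt/k)}\Big)\pm O(1).
\]
\end{theorem}

\begin{theorem}[Optimal query complexity]\label{thm:opt}
For $2\le k\le n$, a randomized algorithm learns a partition with at most $k$ classes from $O(n\log k)$ independence queries in $O(\log\log n)$ rounds.
\end{theorem}

The query bound in Theorem~\ref{thm:opt} is optimal by counting. By Theorem~\ref{thm:k}, so is the round bound when $k\ge n/\mathrm{polylog}(n)$. We leave open the exact exponent for fixed $r$ when $k$ is much smaller than $n$, and we have not tried to minimize the size of the queries.

\subsection{Additional Related Work}

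An independence query is an edge-detecting query to a disjoint union of cliques. Alon, Beigel, Kasif, Rudich and Sudakov \cite{ABKRS04} learn a hidden matching, which is a partition with classes of size at most two, from one round of $O(n\log n)$ random queries. Algorithms for general graphs \cite{AC08} pay for every edge, and a partition can have $\Theta(n^2)$ edges.

Karp, Upfal and Wigderson \cite{KUW88} proved that finding a basis of a matroid with polynomially many independence queries takes $\widetilde\Omega(n^{1/3})$ rounds. Their hard instances are partition matroids with large capacities. With unit capacities one round of $\binom n2$ queries suffices, and Theorems~\ref{thm:UB} and~\ref{thm:LB} give the tradeoff for finding a basis below that budget.

Several ingredients of our proofs come from earlier work. Spending one layer of a random instance per round is the strategy of \cite{KUW88}. Hiding a class of size two is the usual last step in lower bounds for pair queries \cite{BLMS24,BMS25,CDS26}. Subtracting decoded classes from a count is from \cite{BLMS24,BMS25}. Section~\ref{sec:k} follows the plan of \cite{CDS26}: learn a sample, compare everything with it, and learn what remains.

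\paragraph{The schedule.} Both main proofs use the same sequence. Given $r$ and a real $N\ge1$, define
\[
Q=N^{1+\eps(r)},\qquad g_i=N^{\eps(r)F_{r+2-i}},\qquad h_i=Q/g_i\qquad(0\le i\le r+1).
\]
Since $1+\eps(r)=\eps(r)F_{r+2}$, we have $g_0=Q$ and $1=h_0\le h_1\le\dots\le h_r=h_{r+1}=N$. For $1\le i\le r$ the Fibonacci recurrence gives
\begin{equation}\label{eq:sched}
g_ig_{i+1}=g_{i-1}\qquad\text{and}\qquad h_ih_{i+1}=Q\,h_{i-1}.
\end{equation}
In particular $h_1=g_2$ and $h_2=g_1$.

\section{Lower Bounds}\label{sec:LB}

Throughout this section,
\[
\theta=\frac1{16r},\qquad \lambda=\lceil256\,\theta^{-2}\ln n\rceil,\qquad \tau=2^{11}\lambda t.
\]
We generate partitions from labels. Each element independently draws a label from a \emph{prior} distribution, in which a special \emph{blank} label has probability at least $1/2$. Two elements \emph{match}, that is, share a class, when they have the same non-blank label. Blank elements are singletons.

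A \emph{constrained labeling} of $H\subseteq U$ is drawn from this distribution conditioned on two kinds of constraints. Each $x\in H$ avoids a set $Z_x$ of non-blank labels, and no edge of a graph $\Gamma$ on $H$ is a match. A pair in $H$ that is not an edge of $\Gamma$ is \emph{fresh}. No constraint forbids the blank label, which gives the following fact.
\begin{itemize}
\item[($*$)] Given all other labels, each label still allowed for $x$ has between one and two times its prior probability. The labels of a fresh pair are independent given all other labels.
\end{itemize}
Our main tool is a birthday bound under such constraints, proved in Section~\ref{sec:deferred}.

\begin{lemma}[Birthday Lemma]\label{lem:birthday}
Consider a constrained labeling in which $K\ge\tau$ designated labels have prior probability $\theta/K$ each. Suppose every $x$ has degree at most $K/16$ in $\Gamma$, and its degree plus the number of designated labels in $Z_x$ is at most $K/8$. Let $M=\lambda tK$. Let $S$ be a list in $H$ that spans at least $M$ fresh pairs, while no proper prefix does. Then $S$ spans at most $2M$ fresh pairs, and $\dup(S)\ge t$ with probability at least $1-n^{-8}$.
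\end{lemma}

\paragraph{Warm-up: the lower bound of Theorem~\ref{thm:det}.} Let $t=1$ and let $n$ be large. Take a deterministic algorithm with $q\le n^2$ queries. Counting gives $q\ge n$, so we may assume $r\le\log n$. Put $\gamma=\lceil128r\lambda q/n\rceil$ and $K_j=\tau\gamma^{j-1}$.

The adversary keeps some finished classes, the set $H$ of all other elements, and a graph $\Gamma$ of pairs in $H$ that it has promised to keep apart. At first $H=U$ and $\Gamma$ is empty. Before round $j$, the degrees in $\Gamma$ are at most $K_j/16$.

In round $j$, draw a labeling of $H$ constrained by $\Gamma$, with $K_j$ non-blank labels of prior probability $\theta/K_j$ each. By ($*$) and Markov's inequality, with probability at least $1/2$ there are at most $n/(4r)$ non-blank elements. By Lemma~\ref{lem:birthday}, with probability at least $1-n^{-6}$ every query spanning $\lambda K_j$ or more fresh pairs contains a match. Fix a labeling with both properties and declare its non-blank classes finished.

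Answer $1$ to each query containing two elements of one finished class. Answer $0$ to the others, and add their fresh pairs to $\Gamma$. No class finished later contains an edge of $\Gamma$, so these answers remain valid. At most $q\lambda K_j$ edges have been added in all rounds so far. Hence at most $n/(4r)$ elements have degree above $K_{j+1}/16$, and we finish them as singletons.

After $r$ rounds, $|H|\ge n/2$. If $H$ contains a fresh pair, then making $H$ all singletons, with or without merging this pair, gives two partitions consistent with all answers. So $\Gamma$ is complete on $H$, which forces $\tau\gamma^r\ge n$. Thus $\gamma\ge n^{1/r}/\tau$ and $q=\Omega(n^{1+1/r}/(r^5\log^2n))$. \qed

\subsection{Proof Overview}\label{sec:LBo}

The adversary above turns every well-studied element into a singleton, so that it says nothing about the others. A fixed distribution cannot do this. A well-studied element may represent a large class, and the algorithm can use it to identify that class. However, doing so takes another round, and we exploit the delay.

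Take $t=1$ and $N=n$, and ignore logarithms. Before round $j$ we give away the labels of $h_j$ well-studied elements. Every element whose label is still hidden is subject to at most $h_{j-1}$ relevant constraints. By the Birthday Lemma, a query separates only $h_{j-1}$ fresh pairs before it meets a duplicate, so the round separates $Qh_{j-1}$ fresh pairs in all.

After the round we give away the entire classes of the $h_j$ well-studied elements. This puts $h_j$ constraints on everyone else. Only $Qh_{j-1}/h_j=h_{j+1}$ elements have collected many more constraints than that, and they are the well-studied elements of the next round. So each step depends on the previous two, exactly as in~\eqref{eq:sched}.

\subsection{Proof of Theorem~\ref{thm:LB}}

If $n<\tau$ the bound is trivial. Otherwise use the schedule with $N=n/\tau$. Since $\tau=O(tr^2\log n)$ and $\eps(r)\le1$, it is enough to rule out algorithms with $q\le Q/(16r)$ queries. Note that $q\le n^2$.

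Let $K_j=\lceil\tau h_{j-1}\rceil$ for $1\le j\le r+2$, and let $M_j=\lambda tK_j$. Then $\tau\le K_1\le\dots\le K_{r+1}=K_{r+2}=n$. By \eqref{eq:sched} we have $K_{j+1}K_{j+2}\ge\tau^2Qh_{j-1}\ge2^{10}QM_j$, and so
\begin{equation}\label{eq:budget}
qM_j\le\frac{K_{j+1}K_{j+2}}{2^{14}\,r}\qquad(1\le j\le r).
\end{equation}

\paragraph{The hard distribution.} For each $j\in[r]$ there are $K_j$ labels of \emph{level} $j$, each with prior probability $\theta/K_j$. The blank label has probability $15/16$. Let $\cP$ be the resulting partition. Obtain $\cP'$ by merging a uniformly random pair $\{x^*,y^*\}$ of blank elements, if there is one. We show that for every deterministic algorithm, with probability at least $3/4$ this pair exists and the answers on $\cP$ and $\cP'$ are the same. The numbers of classes then differ, so the two error probabilities sum to at least $3/4>2/3$. Averaging over the coins of a randomized algorithm proves the theorem.

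\paragraph{Revealing the labels.} We run the algorithm on $\cP$ and reveal more than it asks for. To \emph{probe} a pair is to reveal whether it matches. To \emph{open} an element is to reveal its label, and elements not yet opened are \emph{hidden}. To \emph{publish} a label is to open all elements carrying it. Round $j$ has three steps.
\begin{enumerate}
\item Cut each query down to its shortest prefix whose hidden elements span at least $M_j$ pairs not probed in earlier rounds. If there is no such prefix, keep the whole query. Probe all such pairs in each of the resulting lists.
\item Publish all labels of level $j$, and all non-blank labels of elements that were open when the round began.
\item Open the remaining hidden ends of probes that matched. Also open each hidden element that has so far been in more than $K_{j+1}/16$ probes.
\end{enumerate}
These steps determine the partition of every list from Step 1. Indeed, consider two of its elements and their status when the round began. If both were hidden, the pair has been probed. If both were open, their labels are known. If exactly one was open, its label is blank or has now been published.

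We \emph{abort} if a list that was cut short has fewer than $t$ duplicates, or if more than $32qM_j/K_{j+1}$ probes of this round match at a level above $j$. Both conditions can be read from the revealed information. If we do not abort, this information determines the answers to all the strong queries, and hence the queries of the next round.

\begin{claim}\label{clm:open}
If round $j$ does not abort, its Step 3 opens at most $K_{j+2}/(128r)$ elements. Given any history of the earlier rounds without an abort, round $j$ makes at most $2M_j$ probes per query and aborts with probability at most $1/(128r)+n^{-6}$.
\end{claim}

\begin{proof}
We use induction on $j$. Each thing we reveal is chosen as a function of what was revealed before. So conditioning on the history means conditioning on the revealed facts and nothing else. Both ends of every matching probe are open. Hence the hidden elements carry a constrained labeling: $\Gamma$ consists of the probed pairs of hidden elements, and $Z_x$ consists of the published labels and the non-blank labels of the open elements probed against $x$.

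We designate the labels of level $j$ and check the hypotheses of Lemma~\ref{lem:birthday}. By Step 3, a hidden element has been in at most $K_j/16$ probes. A published label of level $j$ was first published because of an element that was already open when round $j-1$ began. That element was opened in Step 3 of some round $i\le j-2$. By induction, there are at most $\sum_{i\le j-2}K_{i+2}/(128r)\le K_j/16$ such labels.

So the lemma applies. Each query causes at most $2M_j$ probes, and the first abort condition has probability at most $qn^{-8}\le n^{-6}$. By ($*$), a probe matches at a level above $j$ with probability at most $2\theta/K_{j+1}$. The expected number of these matches is therefore at most $qM_j/(4rK_{j+1})$. By Markov's inequality, the second abort condition has probability at most $1/(128r)$.

Suppose there is no abort. After Step 2 all labels of level at most $j$ are published, so matching probes cause at most $64qM_j/K_{j+1}$ openings in Step 3. There have been at most $2qM_j$ probes in all rounds so far, so at most $64qM_j/K_{j+1}$ elements are in more than $K_{j+1}/16$ of them. By \eqref{eq:budget}, the total is at most $K_{j+2}/(128r)$.
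\end{proof}

\paragraph{The merged pair goes unnoticed.} As $r\le\tau\le n$, the probability of an abort is at most $1/128+n^{-5}$. By Markov's inequality, the probability of fewer than $n/2$ blank elements is at most $1/8$. Fix a labeling for which neither happens.

The runs on $\cP$ and $\cP'$ agree unless some prefix reported on $\cP$ contains both $x^*$ and $y^*$. In that case either the pair was probed, or one of its ends was open when the round began. A blank element can be opened only in Step 3. By Claim~\ref{clm:open}, at most $K_{r+1}/128=n/128$ blank elements are opened before round $r$, and one of them is chosen with probability at most $1/32$. By \eqref{eq:budget}, there are at most $2qM_r\le n^2/2^{13}$ probes. There are at least $n^2/16$ blank pairs, so a probed pair is chosen with probability at most $1/512$. All these probabilities sum to less than $1/4$, which proves Theorem~\ref{thm:LB}. \qed

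\subsection{Deferred Proof: the Birthday Lemma}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:birthday}]
Let $\ell=|S|$. The first $\ell-1$ elements span at least $(\ell-1)(\ell-2-K/16)/2$ fresh pairs, and this number is below $M$. Since $K\ge\tau$, we have $\sqrt{2M}\le K/32$. Hence $\ell\le2+K/16+K/32\le K/8$, and $S$ spans at most $M+\ell\le2M$ fresh pairs.

Go through these pairs in a fixed order and test each for a match. Skip a pair if one of its ends is in a match already found. When $\{x,y\}$ is tested, every earlier test involving $x$ or $y$ has failed. Condition on the earlier outcomes and on all labels except those of $x$ and $y$. Each of $x,y$ is barred from at most $K/8+\ell\le K/4$ designated labels, so at least $K/2$ are allowed for both. By ($*$), the test succeeds with probability at least $(K/2)(\theta/K)^2=\theta^2/(2K)$.

The matches found are disjoint pairs, so finding $t$ of them gives $\dup(S)\ge t$. If fewer are found, at most $2t\ell\le M/2$ pairs are skipped and at least $M/2$ are tested. The probability of this is at most the probability that a binomial variable with $\lceil M/2\rceil$ trials and success probability $\theta^2/(2K)$ is below $t$. Its mean is at least $64t\ln n$, so the Chernoff bound gives at most $n^{-8}$.
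\end{proof}

\section{Low-Round Algorithms using Weak Queries}\label{sec:UB}

We say that $A\times B$ is \emph{known} if we know, for all $x\in A$ and $y\in B$, whether they share a class. We start with the standard binary-code search (cf.\ \cite{BLMS24,CL24}).

\begin{lemma}[Lookup]\label{lem:lookup}
If the partition of $R$ is known and has $\nu$ classes, then one round of $|B|(1+\lceil\log_2\nu\rceil)$ independence queries learns $R\times B$.
\end{lemma}
\begin{proof}
Number one representative of each class in binary. For $x\in B\setminus R$, query $x$ together with all the representatives. For each bit position, also query $x$ together with the representatives having a $1$ there.
\end{proof}

This already gives the upper bound of Theorem~\ref{thm:det}. Start with singleton groups, and in each round merge $\lceil n^{1/r}\rceil$ groups at a time, by looking up every element in each group that is being merged with its own. The cost is $O(rn^{1+1/r}\log n)$, and we never need more than $\lceil\log_2n\rceil$ rounds.

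\subsection{Proof Overview of Theorem~\ref{thm:UB}}\label{sec:UBo}

Again take $t=1$ and ignore logarithms. We use nested random samples $R_j$ of size $h_j$, and round $j$ learns $R_j\times R_{j+1}$. From the previous round we know which elements of $R_j$ are in classes that miss $R_{j-1}$. Such a class holds at most a $1/h_{j-1}$ fraction of $U$, so only one in $h_{j-1}$ of the relevant pairs is a match. If each query can test that many pairs, the round costs $h_jh_{j+1}/h_{j-1}=Q$.

The obstacle is that a query $I\cup J$, with $I\subseteq R_j$ and $J\subseteq R_{j+1}$, is spoiled by duplicates inside $I$ or inside $J$. We remove these in advance, by learning small blocks of both samples one round earlier. The schedule leaves enough room for this.

For general $t$, all sizes are multiplied by $t$ and a query contains about $t$ duplicates. A count does not say where they are. We therefore decode the classes from large to small, so that almost all duplicates in a query are known by the time we read its answer.

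\subsection{The Algorithm: Proof of Theorem~\ref{thm:UB}}

By adding dummy singletons and lowering $t$, we may assume that $n\ge64$ and $t$ are powers of two. Let $\up x$ be the least power of two that is at least $x$. Put $U$ in uniformly random order, and let $P(x)$ be its first $\up x$ elements. For a power of two $b$, cut the order into consecutive intervals of length $b$. These are the \emph{$b$-blocks}. Any two blocks are disjoint or nested.

The following subroutine is proved in Section~\ref{sec:compare}. It requires an event about the order that has probability $1-O(n^{-7})$. Given this event, each call fails with probability $O(n^{-7})$.

\begin{lemma}[Comparing two blocks]\label{lem:compare}
Let $A\subseteq B$ be blocks with the same first element, and let $\rho\in[t,n]$ be a power of two. One round of $O\big((|B|+|A||B|/w)\log^4n\big)$ weak $t$-queries learns $A\times B$ in each of the following cases.
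\begin{enumerate}
\item[(a)] Either $\rho=t$ or $P(\rho)\times B$ is known. Here $w=t\rho$.
\item[(b)] $P(\rho)\subseteq A$, and we know $P(\rho)\times A$, the partition of each $a$-block of $A$, and the partition of each $b$-block of $B$. Here $w=\min(t\rho,ab)$.
\end{enumerate}
\end{lemma}

Use the schedule with $N=n/t$ and put $R_i=P(th_i)$, so that $R_r=R_{r+1}=U$.

\begin{framed}
\noindent\textbf{Algorithm 1.} In round $j=1,\dots,r$, perform three tasks in parallel.
\begin{enumerate}
\item \emph{Extend.} Learn $R_j\times R_{j+1}$.
\item \emph{Screen.} If $j=1$ and $r\ge3$, learn $P(tg_i)\times R_i$ for $i\in\{3,4\}$. If $j\ge2$, learn $R_{j-1}\times U$.
\item \emph{Prepare.} If $j<r$, then for $i\in\{j+1,j+2\}$ learn the partition of each block of $R_i$ of size $b_{i,j}=\min(|R_i|,\up{tg_i\sigma_{i,j}})$, where
\[
\sigma_{i,1}=1,\qquad\sigma_{i,2}=g_i,\qquad\sigma_{i,j}=h_{j-2}\ \text{ for }j\ge3.
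\]
\end{enumerate}
\end{framed}

Round $r$ learns $U\times U$, which is the partition. We show that each task can be done with $O((n+Q)\log^4n)$ queries. There are $O(rn)$ calls to Lemma~\ref{lem:compare}, and we may assume $r\le\log n$, so a union bound then proves the theorem. We omit the factor $\log^4n$ below.

\paragraph{Screen.} In round $1$ use case (a) with $\rho=t$. We have $g_i\le g_2=h_1\le h_i$, so $P(tg_i)\subseteq R_i$, and the cost is $O(n+g_ih_i)=O(n+Q)$. In later rounds the partition of $R_{j-1}$ is known from the previous Extend task, and we use Lemma~\ref{lem:lookup}.

\paragraph{Prepare.} Apply case (a) with $A=B$ equal to each block and $\rho=\up{t\sigma_{i,j}}$. For $j=1$ we have $\rho=t$. For $j\ge2$, the previous Screen task supplies $P(\rho)\times R_i$. The total cost over the blocks is
\[
|R_i|+\frac{|R_i|\,b_{i,j}}{t\rho}\le n+4h_ig_i=n+4Q.
\]

\paragraph{Extend.} In round $1$ use case (a) with $\rho=t$, at cost $O(n+h_1h_2)=O(n+Q)$. In round $j+1$, for $1\le j<r$, use case (b) with
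\[
A=R_{j+1},\qquad B=R_{j+2},\qquad\rho=|R_j|,\qquad a=b_{j+1,j},\qquad b=b_{j+2,j}.
\]
Round $j$ supplies the required knowledge. By \eqref{eq:sched}, $|A||B|/(t\rho)\le4h_{j+1}h_{j+2}/h_j=4Q$. It remains to bound $|A||B|/(ab)$. If $a=|A|$ or $b=|B|$, this is at most $n$. Otherwise $ab\ge t^2g_j\sigma_{j+1,j}\sigma_{j+2,j}$, and the bound $4Q$ follows once we show
\[
g_j\,\sigma_{j+1,j}\,\sigma_{j+2,j}\ge h_j.
\]
For $j=1$ this reads $g_1\ge g_2$. For $j=2$ the left side is $g_2g_3g_4=g_2^2$ and the right side is $g_1=g_2g_3$. For $j\ge3$ we have $g_{j-1}\le g_2=h_1\le h_{j-2}$, so $h_j=g_{j-1}h_{j-2}\le h_{j-2}^2$. This proves Theorem~\ref{thm:UB}. \qed

\subsection{Comparing Two Blocks: Proof of Lemma~\ref{lem:compare}}\label{sec:compare}

Let $L=\lceil10\ln n\rceil$. A class is \emph{$h$-light} if it has at most $Ln/h$ elements.

\begin{claim}\label{clm:order}
With probability $1-O(n^{-7})$, the following hold for all blocks $I,J$ and all powers of two $h\le n$.
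\begin{enumerate}
\item Every class that misses $I$ is $|I|$-light.
\item If $I\cap J=\emptyset$, the number of $h$-light classes meeting both is $O(L(1+|I||J|/h))$.
\item If $|I\cup J|\le4\sqrt n$, the $h$-light classes contribute $O(L(1+|I\cup J|^2/h))$ duplicates to $I\cup J$.
\end{enumerate}
\end{claim}
\begin{proof}
A class that is not $|I|$-light misses $I$ with probability at most $e^{-L}$.

For item 2, fix the contents of $I$. The $h$-light classes meeting $I$ hold at most $|I|Ln/h$ elements, and $J$ is a uniform sample from the at least $n/2$ elements outside $I$. So the number of elements of $J$ in these classes is hypergeometric, with mean at most $\mu=2L|I||J|/h$.

For item 3, expose $I\cup J$ one element at a time. Each lands in an $h$-light class already seen with conditional probability at most $2L|I\cup J|/h$. So the count is dominated by a binomial variable with mean at most $\mu=2L|I\cup J|^2/h$.

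In both cases the count exceeds $6\mu+2L$ with probability at most $2^{-2L}$, by the Chernoff bound. There are $O(n^2\log n)$ events in all.
\end{proof}

The next claim is a version of $\mathsf{LearnSparse}$ \cite{BMS25} that tolerates the cap on the count.

\begin{claim}\label{clm:subtract}
Given a set $X$ and a number $D\ge1$, one can choose $O(D^2\log n)$ random weak $t$-queries with the following property. Suppose $\dup(X)\le Dt$, and let $X'$ be a fixed union of classes of $X$ with $\dup(X')\le D$. With probability $1-n^{-10}$, the answers, together with the set $X\setminus X'$ and its partition, yield the partition of $X$.
\end{claim}
\begin{proof}
Each query $S$ includes each element of $X$ independently with probability $p=1/(4D)$. Call $S$ \emph{clean} if its answer is below $t$ and equals $\dup(S\setminus X')$. Since $\dup(S)=\dup(S\cap X')+\dup(S\setminus X')$, a clean query has no duplicate in $X'$. We put two elements of $X'$ in the same class when no clean query contains both.

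Let $x,y\in X'$ be in different classes. Mark one element in every class of $X$, including $x$ and $y$. A subset has at most as many duplicates as unmarked elements. Given $x,y\in S$, Markov's inequality therefore shows that $\dup(S\cap X')\ge1$ and $\dup(S\setminus X')\ge t$ each have probability at most $1/4$. So each query is clean and contains $x,y$ with probability at least $p^2/2$. A union bound over pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Assume the event of Claim~\ref{clm:order}. Call an element \emph{old} if its class meets $P(\rho)$, except that in case (a) with $\rho=t$ no element is old. Pairs with an old end are determined by $P(\rho)\times B$. This is known in case (a), and in case (b) we learn it in the same round by Lemma~\ref{lem:lookup}.

Let $v=\min(w,|A|)$. There is one \emph{stage} for each $h=1,2,4,\dots,v$. Let $A_h$ be the first $h$ elements of $A$ for $h<v$, and put $A_v=A$ and $A_{1/2}=\emptyset$. Stage $h$ learns $A_h\times B$. The queries of all stages are asked at once, and only the decoding is sequential.

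\emph{Queries.} Split $A_h\times B$ into tiles $I\times J$, where $I$ and $J$ are blocks. To each tile we attach a set $X\subseteq I\cup J$ that can be computed before the round.

In case (a), take $|I|=|J|=\up{\sqrt h}$, and let $X$ be the elements of $I\cup J$ that are not old. If $\rho=t$ then $|X|\le4\sqrt h\le4t$. Otherwise all classes meeting $X$ are $\rho$-light, and item 3 gives $\dup(X)=O(Lt)$ because $h\le t\rho$.

In case (b), take $|I|=\min(a,h)$ and $|J|=h/|I|$. Then $|J|\le b$, so the partitions of $I$ and $J$ are known. If the blocks are nested, the tile is known already. Otherwise let $X$ contain one representative of each class of $I$ that is not old, and one representative of each class of $J$. Every duplicate in $X$ comes from a different $\rho$-light class meeting both blocks. So item 2 gives $\dup(X)=O(Lt)$.

For each tile, ask the queries of Claim~\ref{clm:subtract}, with $D$ a large constant times $L$. Stage $h$ has at most $|A_h||B|/h$ tiles. This is $|B|$ for $h<v$, and at most $|B|+|A||B|/w$ for $h=v$. There are $O(\log n)$ stages and $O(\log^3n)$ queries per tile, which gives the stated cost.

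\emph{Decoding.} Suppose $A_{h/2}\times B$ has been decoded. For a tile of stage $h$, let $X'$ be the elements of $X$ whose classes miss $A_{h/2}$. We know $X\setminus X'$ and its partition. All classes meeting $X'$ are $\max(1,h/2)$-light, so $\dup(X')=O(L)$, by item 3 in case (a) and by item 2 in case (b). The set $X'$ does not depend on the random queries of the tile. Hence Claim~\ref{clm:subtract} recovers the partition of $X$, and with it all of $I\times J$. A union bound over the $O(n^2)$ tiles completes the proof.
\end{proof}

\section{A Bounded Number of Classes}\label{sec:k}

We use the following form of the random designs in \cite{ABKRS04,BMS25}.

\begin{lemma}\label{lem:sparse}
If $X\subseteq U$ contains at most $m$ same-class pairs, where $m\ge1$, then one round of $O(m\log n)$ independence queries learns its partition with probability $1-n^{-10}$.
\end{lemma}
\begin{proof}
Include each element in each query with probability $p=1/(8\sqrt m)$. An element shares its class with at most $\sqrt{2m}$ others in $X$. Given that two elements of different classes are included, the expected number of same-class pairs in the query is at most $2p\sqrt{2m}+p^2m<1/2$. So each query certifies that they are in different classes with probability at least $p^2/2$. Take a union bound over pairs.
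\end{proof}

Put the elements in random order and call the first $s$ of them the sample. A later element \emph{survives} if its class misses the sample. Among any $s+1$ elements at most $k$ are alone in their class. Among any $s+2$ elements at most $\min(k,(s+2)/2)$ pairs form a whole class. By symmetry, for fixed positions after the sample,
\begin{equation}\label{eq:survive}
\Pr[x\text{ survives}]\le\frac ks,\qquad
\Pr[x,y\text{ survive and share a class}]\le\min\Big(\frac{2k}{s^2},\frac1s\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Let $z=\log q/\log(qt/k)$, so that $1/2\le z\le2\log n$. Recall that $F_{r+2}=\Theta(\varphi^r)$.

For the lower bound we may assume $k>2t$ and $r\le\log n$, since otherwise it is trivial. By placing all other elements in one extra class, the algorithm learns arbitrary partitions of $k-1$ elements. Theorem~\ref{thm:LB} then gives
\[
(k/t)^{\eps(r)}\le(qt/k)\log^{O(1)}n\le(qt/k)^{O(1)}.
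\]
Since $\log(k/t)/\log(qt/k)=z-1$, we get $F_{r+2}=\Omega(z)$.

For the upper bound, take the least $r$ with $F_{r+2}-1\ge2z$. Then $n^{\eps(r)}\le\sqrt{qt/k}$ and $r=O(\log\log n)$. Learn a sample of size $s=\lceil\sqrt{nk}\rceil$ in $r$ rounds by Theorem~\ref{thm:UB}, lowering $t$ to $s$ if it is larger. We have $(s/t)^{1+\eps(r)}=O(\sqrt{qn})=O(q/\log^5n)$, so this costs $o(q)$ queries. In one more round, look up every element in the sample. By \eqref{eq:survive}, the survivors contain at most $100n$ same-class pairs with probability $0.99$. A last round learns their partition by Lemma~\ref{lem:sparse}. These two rounds cost $O(n\log n)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We first learn any set of $\nu\le n$ elements with $O(\nu\log n)$ queries in $O(\log\log n)$ rounds. Let $e_i=(3/2)^i$, and let $i_0\ge0$ be least with $2^{e_{i_0}}\ge\nu$. Put $s_i=\lceil\nu2^{-e_i}\rceil$ for $0\le i\le i_0$, and $s_{-1}=\nu$. Order the set randomly. The partition of the first $s_{i_0}=1$ element is known.

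For $i=i_0,\dots,0$, extend the known prefix from $s_i$ to $s_{i-1}$ elements in two rounds. The first looks up the new elements in the prefix. By \eqref{eq:survive}, the survivors among them contain at most $s_{i-1}^2/s_i\le4\nu2^{-e_i/3}$ same-class pairs in expectation. The second round applies Lemma~\ref{lem:sparse} to these survivors with $m=\lceil C\nu2^{-e_i/6}\rceil$. The series $\sum_i2^{-e_i/6}$ converges. So the total cost is $O(\nu\log n)$, and for a large constant $C$ Markov's inequality bounds the total failure probability by $0.1$.

Apply this to a sample of size $\lceil\sqrt{nk}\rceil$. Then look up all other elements, using $O(n\log k)$ queries. By \eqref{eq:survive}, at most $10\sqrt{nk}$ elements survive with probability $0.9$, and we apply the same procedure to them. The algorithm gives up if it finds more than $k$ classes or too many survivors. It succeeds with probability at least $0.7$, and it makes $O(n\log k+\sqrt{nk}\log n)=O(n\log k)$ queries.
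\end{proof}

\end{document}
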